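# Convergence of the Optimal Transport Approximation of Measures under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm of de Gournay, Kahn, Lebrat and Weiss, which approximates a density by a constrained atomic measure such as a discrete curve. Its convergence theorem requires convex constraints, prescribed weights and a Lipschitz gradient. We remove all three requirements. Given any compact constraint set and any density, an arbitrarily small random perturbation of the density almost surely makes every run converge, including runs with the unit step used in practice. Atoms may collide and cells may vanish. For subanalytic data, such as pixel images, no perturbation is needed and the runs have uniformly bounded length, provided that the steps stay below 1, or below 2 for convex constraints. Both thresholds are sharp.

## 1 Introduction

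Stippling, drawing an image with a curve and designing a sampling trajectory all lead to the problem

$$\min_{x\in X,\ w\in W}F(x,w),\qquad F(x,w)=\frac12W_2^2\Big(\sum_{i=1}^n w[i]\,\delta_{x[i]},\ \mu\Big).$$

Here $\mu$ is a target density, $X$ constrains the positions and $W$ constrains the weights. De Gournay, Kahn, Lebrat and Weiss [7] alternate a minimization in $w$ with a projected gradient step in $x$, in the metric $\mathrm{diag}(w)$.

Their convergence theorem [7, Theorem 3, Appendix A] assumes a convex $X$, a constant metric, an $L$-Lipschitz gradient and the step $1/L$. As they explain, $L$ blows up when atoms approach each other, so only a local statement follows. Their framework also allows nonconvex sets and free weights, and their experiments use the step $1$. We prove global convergence of the whole sequence in this setting.

### 1.1 Contributions

- We show that every run converges for almost every density, with no regularity assumption on the density or on the compact set $X$ (Theorem 1). The key fact is that distinct stationary measures almost surely have distinct energies.
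- For every subanalytic density and semialgebraic constraints, we bound the length of all runs, although the metric may degenerate (Theorem 2).
- For such data and the unit step, we show that a multivalued limiting projection is the only obstruction to convergence (Theorem 2).
- We show that this obstruction occurs, with four points and the uniform density. The step thresholds are therefore optimal, and the perturbation in Theorem 1 cannot be omitted (Proposition 4).

### 1.2 Related works

#### 1.2.1 Lloyd-type algorithms

Without constraints on the positions, the method reduces to Lloyd's algorithm or to its equal-weight variant. Their cluster points are critical [8, 14, 15], and convergence follows if the critical points are assumed to be isolated, see e.g. [5].

The closest result is due to Portales, Cazelles and Pauwels [17]. They prove that both unconstrained algorithms converge for globally subanalytic densities, assuming a convex support when the weights are free. We borrow their observation that the energy is then definable. The quadratic upper bound (1) below is classical, see [14], and [11] for colliding atoms.

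#### 1.2.2 Nonsmooth optimization

The usual Kurdyka–Łojasiewicz argument [2] needs the decrease of energy to dominate $|x_{k+1}-x_k|^2$. For prescribed positive weights, convergence in Theorem 2(a) could be derived from [17] and the primal-dual technique of [3, 13], which we use in Section 6. The domination fails when weights vanish, and for the unit step on a nonconvex set. We instead count near-critical values, in the spirit of Yomdin [18], and follow transport maps rather than positions.

#### 1.2.3 Generic behavior

Perturbing the data is the principle of smoothed analysis, applied to discrete $k$-means in [1]. Our Lemma 6 is a functional form of the cap covering of Ewald, Larman and Rogers [9]. This covering was applied to differences of convex functions in [16, 10], which gives Sard-type information for linear perturbations. A perturbation of the density is not of that kind, since it moves the cells and changes the nonsmooth part of the energy.

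### 1.3 Paper outline

Section 2 describes the algorithm and states the results. Sections 3 and 4 analyze the two halves of an iteration. Theorems 1 and 2 are proved in Sections 5 and 6. Section 7 contains counterexamples and applications.

## 2 The minimization framework

**Assumption 1.**

- $\Omega=[0,1]^d$, and $\mu=\rho\,dy$ is a probability measure on $\Omega$.
- $X\subset\Omega^n$ is nonempty and compact.
- $W$ is a nonempty compact convex subset of the simplex $\Delta_{n-1}$.
- The steps satisfy $0<s_-\le s_k\le s_+$. Either $s_+\le1$, or $X$ is convex and $s_+<2$.

### 2.1 Transport plans

A *plan* is a family $\pi=(\pi_1,\dots,\pi_n)$ of nonnegative measures with sum $\mu$, whose weight vector $w=(\pi_i(\Omega))_i$ lies in $W$. Plans form a weakly compact set. Define

$$J(x,\pi)=\frac12\sum_i\int|x[i]-y|^2\,d\pi_i(y),\qquad G(x)=\min_\pi J(x,\pi)=\min_{w\in W}F(x,w).$$

The *energy* $G$ is continuous on $\mathbb R^{nd}$, and $0\le G\le d/2$ on $\Omega^n$. A minimizing plan is called *optimal for $x$*. Put $v(x,\pi)[i]=\int(x[i]-y)\,d\pi_i$ and $\|x\|_w^2=\sum_iw[i]\,|x[i]|^2\le|x|^2$. Then

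$$J(x',\pi)=J(x,\pi)+\langle v(x,\pi),x'-x\rangle+\tfrac12\|x'-x\|_w^2.\tag{1}$$

### 2.2 Overall algorithm

> **Algorithm 1.** Start from $x_0\in X$. For $k\ge0$:
>
> 1. ($\psi$ and $w$ steps) Choose a plan $\pi_k$ optimal for $x_k$. Let $w_k$ be its weights and $v_k=v(x_k,\pi_k)$.
> 2. ($x$ and $\Pi$ steps) Choose
> $$x_{k+1}\in\operatorname*{Argmin}_{x\in X}\ \langle v_k,x-x_k\rangle+\frac1{2s_k}\|x-x_k\|_{w_k}^2.$$

For distinct atoms and positive weights, $v_k=\nabla_xF(x_k,w_k)$ and this is exactly [7, Algorithm 1] with the metric chosen there. The above form remains meaningful in all other cases. A *run* is any sequence $(x_k,\pi_k)$ obtained in this way, with arbitrary choices among the minimizers.

Fix $\lambda=\max(2,1/s_-)$.

**Definition 1.** A pair $(x,\pi)$ with weights $w$ is *$\varepsilon$-stationary* if $x\in X$, $\pi$ is optimal for $x$, and

$$\langle v(x,\pi),x'-x\rangle+\tfrac\lambda2\|x'-x\|_w^2\ge-\varepsilon\qquad\text{for all }x'\in X.$$

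It is *stationary* if this holds with $\varepsilon=0$.

At a stationary pair, $w$ minimizes $F(x,\cdot)$ and $-v(x,\pi)$ is a proximal normal to $X$. By (1), $v(x,\pi)=\nabla_xF(x,w)$ whenever this gradient exists. Stationary pairs are thus critical in the usual sense.

An atom without mass may move freely, so the positions need not converge. The relevant object is the transport map $T_x$, characterized by

$$T_x(y)=x[i]\quad\text{for $\pi_i$-a.e. $y$, for every $i$ and every $\pi$ optimal for }x.\tag{2}$$

Its existence is recalled in Lemma 1.

**Definition 2.** A run *converges* if $T_{x_k}$ converges in $L^2(\mu)$.

The measures $\nu_k=\sum_iw_k[i]\delta_{x_k[i]}=(T_{x_k})_\#\mu$ then converge in $W_2$. By Lemma 4, the limit comes from a stationary pair, and the positions $x_k$ converge too if the weights stay bounded away from zero.

### 2.3 Main results

We first specify what we mean by almost every density.

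**Assumption 2.** The target is

$$\mu=\Big(1+\sum_{l\ge1}\xi_le_l\Big)\mu_0,$$

where $\mu_0$ is any absolutely continuous probability measure on $\Omega$ and the $\xi_l$ are independent and uniform on $[-1,1]$. The functions $e_l$ have zero $\mu_0$-mean, satisfy $\sum_l\|e_l\|_\infty\le\frac12$, and span a dense subspace of the zero-mean functions in $L^2(\mu_0)$.

For instance, the $e_l$ can be the centered monomials multiplied by rapidly decreasing positive coefficients. The perturbation is then as small and as smooth as desired. It is drawn once, before running the algorithm.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds almost surely.*

*(a) Any two stationary pairs with the same energy have the same transport map.*

*(b) Every run converges, whatever the initial point, the steps in $[s_-,s_+]$ and the choices of minimizers.*

Our second result is deterministic. Set $\hat\mu=\min(\rho,1)\,dy$, which has the same null sets as $\mu$.

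**Theorem 2.** *Under Assumption 1, let $\rho$ be globally subanalytic and let $X$ and $W$ be semialgebraic.*

*(a) Suppose that $s_+<1$, or that $X$ is convex and $s_+<2$. Then there is $L<\infty$ such that every run satisfies*

$$\sum_{k\ge0}\Big(\|x_{k+1}-x_k\|_{w_k}+\|T_{x_{k+1}}-T_{x_k}\|_{L^1(\hat\mu)}\Big)\le L.$$

*In particular, every run converges. If $\rho$ is bounded, $(\nu_k)$ has finite length in $W_1$.*

*(b) Suppose that $s_k=1$ for all $k$. Then either $(x_k)$ converges, or the run has a cluster point $(x,\pi)$ at which the projection is multivalued, that is, $J(\cdot,\pi)$ has several minimizers on $X$.*

## 3 Stability of the transport map: $\psi$ and $w$ steps

For $\psi\in\mathbb R^n$, let

$$u_{x,\psi}(y)=\min_i\big(\tfrac12|y-x[i]|^2-\psi[i]\big),\qquad \Lambda(x,\psi)=\int u_{x,\psi}\,d\mu+\min_{w\in W}\langle w,\psi\rangle.$$

Put $\gamma_i(y)=\frac12|y-x[i]|^2-\psi[i]-u_{x,\psi}(y)\ge0$. The Laguerre cell $\mathcal L_i(x,\psi)=\{y\in\Omega:\gamma_i(y)=0\}$ is compact and convex.

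**Lemma 1.** *We have $G(x)=\max_\psi\Lambda(x,\psi)$. If $\psi$ is a maximizer and $\pi$ is optimal for $x$, then $\pi_i$ is concentrated on $\mathcal L_i(x,\psi)$ and the weights of $\pi$ minimize $\langle\cdot,\psi\rangle$ on $W$. The map $T_x(y)=y-\nabla u_{x,\psi}(y)$ satisfies (2).*

*Proof.* Kantorovich duality gives $F(x,w)=\max_\psi\int u_{x,\psi}\,d\mu+\langle w,\psi\rangle$. Raising $\psi[i]$ until its cell is nonempty does not decrease this expression. When all cells are nonempty, the differences $\psi[i]-\psi[j]$ are bounded independently of $w$. After normalizing $\psi[n]=0$, we may thus restrict $\psi$ to a compact convex set, and the minimax theorem gives the first claim.

For a maximizer $\psi$ and any plan $\pi$ with weights $w$,

$$J(x,\pi)-G(x)=\sum_i\int\gamma_i\,d\pi_i+\Big(\langle w,\psi\rangle-\min_W\langle\cdot,\psi\rangle\Big).\tag{3}$$

Both terms are nonnegative, which gives the second claim. Finally, $\nabla\gamma_i=0$ almost everywhere on $\{\gamma_i=0\}$, which gives (2). ∎

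Estimates of the next type are well known for Lipschitz transport maps, see e.g. [12]. The present one needs no separation of the atoms and no lower bound on the weights. Write $\hat\mu=\theta\mu$ with $0\le\theta\le1$.

**Lemma 2.** *For every $x\in\Omega^n$ and every plan $\pi$,*

$$\sum_i\int|x[i]-T_x|\,\theta\,d\pi_i\le2d\sqrt{J(x,\pi)-G(x)}.\tag{4}$$

*If $\pi$ is optimal for $x$, with weights $w$, then for every $x'\in\Omega^n$,*

$$\|T_{x'}-T_x\|_{L^1(\hat\mu)}\le\|x'-x\|_w+2d\sqrt{J(x',\pi)-G(x')}.\tag{5}$$

*In particular, $x\mapsto T_x$ is continuous from $\Omega^n$ to $L^2(\mu)$.*

*Proof.* Let $\psi$ be a maximizer. The function $B(y)=\frac12|y|^2-u_{x,\psi}(y)$ is convex on $\mathbb R^d$, with gradient $T_x\in[0,1]^d$. The function $B-\gamma_i$ is an affine minorant with slope $x[i]$. For a coordinate vector $e$, for $t>0$ and for almost every $y$,

$$B(y\pm te)\ge B(y)-\gamma_i(y)\pm t\langle x[i],e\rangle,\qquad B(y\mp te)\ge B(y)\mp t\langle T_x(y),e\rangle.$$

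Adding these inequalities yields

$$t\,|\langle x[i]-T_x(y),e\rangle|\le\gamma_i(y)+\big[B(y+te)+B(y-te)-2B(y)\big].$$

The bracket is nonnegative. Its integral along a line parallel to $e$ is $t^2$ times the total increase of $\partial_eB$ on that line, hence at most $t^2$. Since $\sum_i\theta\pi_i\le dy$ on $\Omega$, identity (3) gives

$$\sum_i\int|\langle x[i]-T_x,e\rangle|\,\theta\,d\pi_i\le\frac{J(x,\pi)-G(x)}t+t.$$

Optimizing in $t$ and summing over $e$ proves (4).

For (5), use $|T_{x'}-T_x|\le|T_{x'}-x'[i]|+|x'[i]-x[i]|$ $\pi_i$-a.e., and apply (4) at $x'$. By (5), $T_{x'}\to T_x$ in $\mu$-measure as $x'\to x$. The maps are bounded, so they converge in $L^2(\mu)$. ∎

## 4 Decrease of the energy: $x$ and $\Pi$ steps

Let $D_k=G(x_k)-G(x_{k+1})$.

**Lemma 3.** *There is $\kappa\ge1$, depending only on $s_+$, such that every run satisfies*

$$G(x_{k+1})\le J(x_{k+1},\pi_k)\le G(x_k),\tag{6}$$

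*and $(x_k,\pi_k)$ is $\kappa D_k$-stationary. If $s_+<1$ or $X$ is convex, then also $\|x_{k+1}-x_k\|_{w_k}^2\le\kappa D_k$.*

*Proof.* Put $a=-\langle v_k,x_{k+1}-x_k\rangle$ and $b=\|x_{k+1}-x_k\|_{w_k}^2$. The minimum in step 2 equals $-m$, where $m=a-b/(2s_k)\ge0$. Since $\lambda\ge1/s_k$, the pair $(x_k,\pi_k)$ is $m$-stationary. By (1),

$$\Gamma:=G(x_k)-J(x_{k+1},\pi_k)=a-b/2,\qquad \Gamma\le D_k.$$

If $s_+\le1$, then $\Gamma\ge m+(1/s_+-1)\,b/2$. If $X$ is convex, the optimality condition in step 2 gives $a\ge b/s_k$, so that $\Gamma\ge(1-s_+/2)\,a$, $m\le a$ and $b\le2a$. All claims follow. ∎

We write $G_\infty=\lim_kG(x_k)$.

**Lemma 4.** *Every cluster point $(x,\pi)$ of a run is stationary and has energy $G_\infty$. If the run converges, its limit is $T_x$. If moreover $\inf_{k,i}w_k[i]>0$, then $(x_k)$ converges.*

*Proof.* The first two claims follow from $D_k\to0$ and Lemmas 2 and 3. For the last one, let $T$ be the limit. By (2), every component of a cluster point of $(x_k)$ is an atom of $T_\#\mu$. There are thus finitely many cluster points.

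Suppose that $(x_k,\pi_k,x_{k+1})\to(x,\pi,x')$ along a subsequence. By (6), $\pi$ is optimal for both $x$ and $x'$. Hence $x[i]=T=x'[i]$ $\pi_i$-a.e., and $x=x'$. Therefore $x_{k+1}-x_k\to0$. The cluster set is then connected, so it is a single point. ∎

For $c\ge0$, consider the energies of all $\varepsilon$-stationary pairs whose weights are at least $c$. Let $\mathcal N_c(\varepsilon)$ be the least number of closed intervals of length $\varepsilon$ that cover them.

**Lemma 5.** *In any run, at most $(4\kappa+1)\,\mathcal N_c(\varepsilon)$ indices satisfy both $\varepsilon/4<\kappa D_k\le\varepsilon$ and $\min_iw_k[i]\ge c$.*

*Proof.* The corresponding pairs are $\varepsilon$-stationary, and their energies are more than $\varepsilon/(4\kappa)$ apart. ∎

We record one consequence of Definition 1. If $(x,\pi)$ is $\varepsilon$-stationary, then $p=\lambda x-v(x,\pi)$ satisfies $|p|\le R:=(\lambda+1)\sqrt{nd}$ and

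$$\tfrac\lambda2|x'|^2-\langle p,x'\rangle\ge\tfrac\lambda2|x|^2-\langle p,x\rangle-\varepsilon\qquad\text{for all }x'\in X.\tag{7}$$

## 5 Convergence for almost every density

We work under Assumption 2 and fix $c>0$. Constants $C$ may depend on $\mu_0,(e_l),n,d,c,s_\pm$, but not on $\varepsilon,\xi,X,W$. We normalize $\psi[n]=0$ and write $z=(x,\psi)\in\mathbb R^N$, where $N=nd+n-1$.

### 5.1 A covering lemma

For a convex function $U$, let $\partial_\varepsilon U(z)$ be the set of $q$ such that $U(z')\ge U(z)+\langle q,z'-z\rangle-\varepsilon$ for all $z'$. Set $K=4(N+1)$.

**Lemma 6.** *Let $U:\mathbb R^N\to\mathbb R$ be $1$-strongly convex, let $S$ be bounded and let $0<\varepsilon\le1$. There are finitely many points $z_j\in S$ such that:*

*(i) for each $z\in S$, there is $j$ with $\partial_\varepsilon U(z)\subset\partial_{K\varepsilon}U(z_j)$;*

*(ii) the symmetric convex sets $Q_j=\partial_{(K+1)\varepsilon}U(z_j)-\partial_{(K+1)\varepsilon}U(z_j)$ contain the ball $B(0,\sqrt\varepsilon)$;*

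*(iii) $\sum_j\mathrm{vol}(Q_j)$ is bounded in terms of $N$ and the Lipschitz constant of $U$ on the $1$-neighborhood of $S$.*

*Proof.* The gap $\Gamma_z(q)=U(z)+U^*(q)-\langle q,z\rangle$ is convex and nonnegative, and it vanishes on $\partial U(z)$. We have $P_z:=\partial_\varepsilon U(z)=\{\Gamma_z\le\varepsilon\}$.

By strong convexity, $P_z$ contains a ball of radius $\sqrt{2\varepsilon}$, which gives (ii). Testing with $z'=z+q/|q|$ shows that the sets $P_z$, $z\in S$, lie in the ball $B_0$ centered at $0$ whose radius is the Lipschitz constant plus one.

John's theorem provides a point $q_z$ and a centered ellipsoid $E_z$ with

$$q_z+E_z\subset P_z\subset q_z+NE_z.$$

Choose a maximal family $(z_j)$ for which the sets $q_{z_j}+\frac12E_{z_j}$ are disjoint. It is finite, because these sets lie in $B_0$ and their volumes are bounded below.

*Proof of (i).* Given $z\in S$, maximality yields $j$ and $e\in E_z$ with $q_z+e/2\in P_{z_j}$. The function $a=\Gamma_{z_j}-\Gamma_z+\varepsilon$ is affine, and $a\ge\Gamma_{z_j}\ge0$ on $P_z$. Hence

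$$a(q_z)\le a(q_z)+a(q_z+e)=2a(q_z+e/2)\le4\varepsilon.$$

Since $a\ge0$ on $q_z+E_z$ and $E_z$ is symmetric, $a\le(N+1)\,a(q_z)\le K\varepsilon$ on $q_z+NE_z$. Thus $\Gamma_{z_j}\le K\varepsilon$ on $P_z$.

*Proof of (iii).* By convexity of the gap, $\partial_{(K+1)\varepsilon}U(z_j)$ lies in the dilation of $P_{z_j}$ by the factor $K+1$ about any point of $\partial U(z_j)$. So $Q_j\subset2N(K+1)E_{z_j}$, and disjointness gives $\sum_j\mathrm{vol}(Q_j)\le(4N(K+1))^N\mathrm{vol}(B_0)$. ∎

### 5.2 Random moments of the cells

Let $\mathcal P$ be the set of $n$-tuples $A=(A_i)$ of compact convex sets that partition $\Omega$ up to Lebesgue null sets and satisfy $\mu_0(A_i)\ge c/2$. Define

$$M_A(\mu)=\Big(\big(\textstyle\int_{A_i}y\,d\mu\big)_{i\le n},\ \big(\mu(A_i)\big)_{i<n}\Big)\in\mathbb R^N.$$

**Lemma 7.** *For every $A\in\mathcal P$, the random vector $M_A(\mu)$ has a density bounded by $C$.*

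*Proof.* We have $M_A(\mu)=M_A(\mu_0)+\sum_l\xi_lM_A(e_l\mu_0)$. A vector orthogonal to all the $M_A(e_l\mu_0)$ defines a function that is affine on each $A_i$, linear on $A_n$, and orthogonal to all the $e_l$. This function is constant $\mu_0$-a.e. Since $\mu_0$ is absolutely continuous and charges each $A_i$, all its slopes vanish. It is then zero on $A_n$, so the constant is zero and the vector vanishes. Hence some $N$ of the vectors $M_A(e_l\mu_0)$ have a nonzero determinant.

By Blaschke's selection theorem, $\mathcal P$ is compact for the $L^1$ convergence of indicator functions. The determinants are continuous in $A$. There is thus $\beta_0>0$ such that, for every $A$, one of them exceeds $\beta_0$ in absolute value. Conditioning on the remaining variables $\xi_l$ bounds the density by $2^{-N}/\beta_0$. ∎

Let $S$ be the set of $z=(x,\psi)$ with $x\in\Omega^n$ for which some $A\in\mathcal P$ satisfies $A_i\subset\mathcal L_i(z)$ for all $i$. This set is deterministic. It is bounded, since nonempty cells force $|\psi[i]|\le d/2$.

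If $x\in\Omega^n$ has an optimal plan with weights at least $c$, and $\psi$ is a dual maximizer, then $(x,\psi)\in S$. Indeed, all cells are nonempty, so coinciding atoms share the same cell, while cells of distinct atoms overlap in a null set. A cell shared by $m$ atoms has $\mu_0$-mass at least $mc/2$. We cut it by parallel hyperplanes into $m$ pieces of equal $\mu_0$-mass.

### 5.3 Locating the almost stationary pairs

The energy $G$ is in general not affine in $\mu$, but $\Lambda$ is. We therefore keep the variable $\psi$ and define

$$g(z)=\sup_{|p|\le R}\Big(\langle p,x\rangle+\min_{x'\in X}\big(\tfrac\lambda2|x'|^2-\langle p,x'\rangle\big)\Big),$$

$$h(z,y)=\max_{i\le n,\ w\in W}\Big(\tfrac\lambda2|x|^2-\tfrac12|y-x[i]|^2+\psi[i]-\langle w,\psi\rangle\Big),$$

$$H_\mu(z)=\int h(z,y)\,d\mu(y)=\tfrac\lambda2|x|^2-\Lambda(z),\qquad f_\mu=g-H_\mu.$$

The functions $g$ and $h(\cdot,y)$ are convex. Suppose that $w$ minimizes $\langle\cdot,\psi\rangle$ on $W$, and that $\mu=\sum_i\sigma_i$ with $\sigma_i\ge0$ concentrated on $\mathcal L_i(z)$. Differentiating the active term of $h$ and integrating gives

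$$\Big(\lambda x-\big(\textstyle\int(x[i]-y)\,d\sigma_i\big)_{i\le n},\ \big(\sigma_i(\Omega)-w[i]\big)_{i<n}\Big)\in\partial H_\mu(z).\tag{8}$$

We apply Lemma 6 to $S$ and to the deterministic function

$$U=g+2H_{\mu_0}+\tfrac12|z|^2.$$

Since $\mu\le2\mu_0$, we can write $U=g+H_\mu+V_\mu$ with $V_\mu$ $1$-strongly convex. A single covering thus serves for all values of $\xi$.

For each $z_j=(x^j,\psi^j)$, fix a vector $p_j\in\partial g(z_j)$, a minimizer of $\langle\cdot,\psi^j\rangle$ on $W$, and a partition $A\in\mathcal P$ subordinate to the cells of $z_j$. Let $Y_j$ be the vector (8) at $z_j$ with $\sigma_i=\mu|_{A_i}$, minus $p_j$. Thus $Y_j+p_j\in\partial H_\mu(z_j)$.

The vector $Y_j$ is the image of $M_A(\mu)$ under a deterministic affine map, which is block triangular with determinant one. Call $j$ *$t$-active* if $Y_j\in tQ_j$. Lemmas 6 and 7 give

$$\mathbb E\,\#\{j:\ j\text{ is $t$-active}\}\le Ct^N.\tag{9}$$

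**Proposition 1.** *Let $(x,\pi)$ be $\varepsilon$-stationary with weights at least $c$, let $\psi$ be a dual maximizer and let $z=(x,\psi)$. There is a $1$-active index $j$ such that*

$$|z-z_j|\le C\sqrt\varepsilon,\qquad|G(x)-f_\mu(z_j)|\le C\varepsilon.$$

*Proof.* Let $q=(\lambda x-v(x,\pi),0)$. By Lemma 1 and (8) with $\sigma=\pi$, we have $q\in\partial H_\mu(z)$. By (7),

$$g(z')\ge\tfrac\lambda2|x|^2-\varepsilon+\langle q,z'-z\rangle\quad\text{for all }z'.$$

Also $g(z)\le\frac\lambda2|x|^2$, because $x\in X$. Hence $q\in\partial_\varepsilon g(z)$ and $|f_\mu(z)-G(x)|\le\varepsilon$.

Pick $r\in\partial V_\mu(z)$. Then $2q+r\in\partial_\varepsilon U(z)$. As $z\in S$, there is $j$ with $2q+r\in\partial_{K\varepsilon}U(z_j)$. Consider the three gaps

$$\begin{aligned}
\alpha_1&=g(z_j)-g(z)-\langle q,z_j-z\rangle+\varepsilon\ \ge0,\\
\alpha_2&=H_\mu(z_j)-H_\mu(z)-\langle q,z_j-z\rangle\ \ge0,\\
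\alpha_3&=V_\mu(z_j)-V_\mu(z)-\langle r,z_j-z\rangle\ \ge\tfrac12|z_j-z|^2.
\end{aligned}$$

Their sum is $U(z_j)-U(z)-\langle2q+r,z_j-z\rangle+\varepsilon\le(K+1)\varepsilon$. Since $f_\mu(z_j)-f_\mu(z)=\alpha_1-\alpha_2-\varepsilon$, both estimates follow.

It remains to show that $j$ is $1$-active. By the definition of the gaps, $q\in\partial_{\alpha_1}g(z_j)$ and $q\in\partial_{\alpha_2}H_\mu(z_j)$. For $r_j\in\partial V_\mu(z_j)$, the vectors

$$q+(Y_j+p_j)+r_j\qquad\text{and}\qquad p_j+q+r_j$$

therefore belong to $\partial_{(K+1)\varepsilon}U(z_j)$. Their difference $Y_j$ lies in $Q_j$. ∎

### 5.4 Separating the stationary energies

Proposition 1 locates the energies within $O(\varepsilon)$. The list of active indices, on the other hand, is stable under changes of $\xi$ of the much larger size $\sqrt\varepsilon$. We use this difference of scales to exclude equal energies. Vanishing weights will require comparing problems of different sizes.

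**Proposition 2.** *Consider two problems $(n,X,W)$ and $(n',X',W')$ with the same random target $\mu$. Almost surely, the following holds. If $(x,\pi)$ and $(x',\pi')$ are stationary for the respective problems, with weights at least $c$ and equal energies, then their transport maps coincide $\mu$-a.e.*

*Proof.* Primes refer to the second problem. The function $f_\mu(z)$ is affine in $\xi_l$, with slope

$$a_l(z)=\int u_z\,e_l\,d\mu_0,$$

and $a_l$ is Lipschitz on $S$. Let $z,z'$ be associated with the two pairs as in Proposition 1. If $a_l(z)=a_l'(z')$ for all $l$, then $u_z-u'_{z'}$ is constant $\mu_0$-a.e. The gradient of a Lipschitz function vanishes almost everywhere on a level set, so the transport maps agree by Lemma 1.

It is thus enough to fix $l$ and $\eta>0$, and to prove that the following event $\mathcal B$ is negligible: there exist two such pairs with equal energies and $|a_l(z)-a_l'(z')|\ge\eta$.

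*Freezing the active indices.* Take $\varepsilon=4^{-m}$ and divide $[-1,1]$ into intervals of length $\sqrt\varepsilon$. Let $\bar\xi$ be obtained from $\xi$ by replacing $\xi_l$ with the midpoint of its interval. This changes each $Y_j$ by at most $C_0\sqrt\varepsilon$, hence by an element of $C_0Q_j$.

Let $\mathcal J$ be the set of indices that are $(1+C_0)$-active for $\bar\xi$. It depends only on $\bar\xi$. It contains all indices that are $1$-active for $\xi$, and its elements are $(1+2C_0)$-active for $\xi$. By (9), $\mathbb E\,\#\mathcal J\le C$. Define $\mathcal J'$ in the same way.

*Comparing the energies.* Let $m$ be large. On $\mathcal B$, Proposition 1 gives $j\in\mathcal J$ and $j'\in\mathcal J'$ such that

$$|f_\mu(z_j)-f'_\mu(z'_{j'})|\le C\varepsilon,\qquad|a_l(z_j)-a'_l(z'_{j'})|\ge\eta/2.$$

Conditionally on $\bar\xi$, the variable $\xi_l$ is uniform on an interval of length $\sqrt\varepsilon$. For a fixed pair $(j,j')$ satisfying the second inequality, the first one therefore has conditional probability at most $C\sqrt\varepsilon/\eta$. For every $t>0$, Markov's inequality applied to $\#\mathcal J$ and $\#\mathcal J'$ bounds the outer probability of $\mathcal B$ by

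$$\frac Ct+\frac{Ct^2\sqrt\varepsilon}\eta.$$

Let $m\to\infty$, and then $t\to\infty$. ∎

*Proof of Theorem 1.* For a nonempty $I\subset\{1,\dots,n\}$, let $X_I$ be the projection of $X$ on the components in $I$. Let $W_I$ consist of the vectors of $W$ that vanish outside $I$. When $W_I\ne\emptyset$, these sets define a problem with $|I|$ atoms. Almost surely, Proposition 2 holds for all pairs of such problems and all $c\in\{1,\frac12,\frac13,\dots\}$.

Let $(x,\pi)$ be stationary and let $I$ be the support of its weights. Its restriction to $I$ is stationary for $(X_I,W_I)$. Indeed, plans of the reduced problem are plans of the full one, and the inequality in Definition 1 involves only the components in $I$. The restriction has positive weights, the same energy and the same transport map. This proves (a).

By Lemma 4, all cluster points of a run are stationary with energy $G_\infty$. By (a), they share a transport map $T$. Compactness and the continuity of $x\mapsto T_x$ give $T_{x_k}\to T$ in $L^2(\mu)$, which is (b). ∎

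**Remark 1 (Number of iterations).** By Proposition 1 and (9), $\mathcal N_c(\varepsilon)$ is bounded by a random variable of expectation at most $C$. Sum Lemma 5 over the scales $4^{-m}$, noting that at most $\kappa d/2$ indices have $\kappa D_k>1$. For $\varepsilon\le1$, the largest number, over all runs, of iterations with $D_k>\varepsilon$ and weights at least $c$ then has outer expectation at most $C\log(2/\varepsilon)$. Descent alone gives $O(1/\varepsilon)$.

## 6 Convergence for subanalytic data

We now assume the hypotheses of Theorem 2. Definability refers to the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, and $\partial$ denotes the limiting subdifferential. We use two published results.

- The parametric integral of a globally subanalytic family of integrable functions is definable [6].
- A lower semicontinuous definable function $\Phi$ has finitely many critical values. For each of them, say $t$, and each bounded set, there are $\eta>0$ and a positive nonincreasing integrable function $\chi$ on $(0,\eta)$ such that
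$$\chi(|\Phi(a)-t|)\,|\zeta|\ge1\tag{10}$$
whenever $a$ is in that set, $0<|\Phi(a)-t|<\eta$ and $\zeta\in\partial\Phi(a)$ [4].

In [4], $\chi$ is the derivative of a definable desingularizing function. It is monotone near $0$, and can be replaced by a constant if it is increasing.

### 6.1 Summability of the decrease

The next result holds for all steps allowed by Assumption 1, including the unit step.

**Proposition 3.** *The sum $\sum_k\sqrt{D_k}$ is bounded uniformly over all runs.*

*Proof.* By [6] and Lemma 1, $\Lambda$ and $G$ are definable. The function $\varphi=\frac\lambda2|\cdot|^2-G$ is the supremum of the $1$-strongly convex functions $\frac\lambda2|\cdot|^2-J(\cdot,\pi)$. Its conjugate $\varphi^*$ is thus definable and $C^1$. With $\iota_X$ equal to $0$ on $X$ and $+\infty$ elsewhere, set

$$\Phi(x,p)=\tfrac\lambda2|x|^2-\langle x,p\rangle+\varphi^*(p)+\iota_X(x).$$

Let $(x,\pi)$ be $\varepsilon$-stationary and $p=\lambda x-v(x,\pi)$. Since $\pi$ is optimal, $p\in\partial\varphi(x)$. Hence $\Phi(x,p)=G(x)$ and $\nabla\varphi^*(p)=x$. Let $x'$ minimize $\Phi(\cdot,p)+\frac12|\cdot-x|^2$. By (7),

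$$G(x)-\varepsilon\le\Phi(x',p)\le G(x),\qquad|x'-x|^2\le2\varepsilon.$$

The optimality of $x'$ gives $(x-x',x-x')\in\partial\Phi(x',p)$. This vector has norm at most $2\sqrt\varepsilon$.

Let $t_1,\dots,t_r$ be the critical values of $\Phi$. Choose $\eta$ and $\chi$ so that (10) holds for all of them on the compact set $X\times\bar B(0,R)$. On this set, $\Phi$ is continuous and the graph of $\partial\Phi$ is closed. For $\varepsilon$ small, uniformly in the pair, $\Phi(x',p)$ is therefore at distance less than $\eta$ from some $t_j$. By (10), this distance is at most

$$\omega(\varepsilon)=\mathrm{Leb}\{t\in(0,\eta):\chi(t)\ge1/(2\sqrt\varepsilon)\}.$$

It follows that $\mathcal N_0(\varepsilon)\le2r\,(1+\omega(\varepsilon)/\varepsilon)$ for small $\varepsilon$. Moreover,

$$\sum_{m\ge0}2^m\omega(4^{-m})=\int_0^\eta\sum_{m\ge0:\ 2^m\le2\chi(t)}2^m\,dt\le4\int_0^\eta\chi<\infty.$$

Hence $\sum_m2^{-m}\mathcal N_0(4^{-m})<\infty$. The indices with $\kappa D_k>1$ contribute at most $\kappa d/2$ to $\sum_k\sqrt{\kappa D_k}$, so Lemma 5 gives

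$$\sum_k\sqrt{\kappa D_k}\le\frac{\kappa d}2+(4\kappa+1)\sum_{m\ge0}2^{-m}\mathcal N_0(4^{-m}).\qquad∎$$

### 6.2 Steps below the threshold

*Proof of Theorem 2(a).* Lemma 3 gives $\|x_{k+1}-x_k\|_{w_k}\le\sqrt{\kappa D_k}$. By (5) and (6),

$$\|T_{x_{k+1}}-T_{x_k}\|_{L^1(\hat\mu)}\le(\sqrt\kappa+2d)\sqrt{D_k}.$$

Proposition 3 yields the length bound. The maps thus converge $\mu$-a.e., and in $L^2(\mu)$ by dominated convergence. If $\rho$ is bounded, then $\mu\le\|\rho\|_\infty\hat\mu$, and we conclude with $W_1(\nu_{k+1},\nu_k)\le\|T_{x_{k+1}}-T_{x_k}\|_{L^1(\mu)}$. ∎

### 6.3 The unit step

*Proof of Theorem 2(b).* Here $x_{k+1}$ minimizes $J(\cdot,\pi_k)$ on $X$. By (6), every cluster point $(x,\pi)$ satisfies $\min_XJ(\cdot,\pi)=G_\infty=J(x,\pi)$. Assume that $(x_k)$ does not converge. We look for a cluster point $(x,\pi)$ and a point $x'\ne x$ in $X$ with $J(x',\pi)=G_\infty$.

If $x_{k+1}-x_k\not\to0$, a suitable limit of $(x_k,\pi_k,x_{k+1})$ provides them. Assume therefore that $x_{k+1}-x_k\to0$.

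Choose a cluster point $(x,\pi)$ for which $x$ has the largest number of distinct atoms. Take $\eta>0$ such that these atoms are at least $4\eta$ apart and infinitely many $x_k$ lie outside

$$B=\{x'\in\mathbb R^{nd}:\ \max_i|x'[i]-x[i]|\le\eta\}.$$

For $x'\in B\cap X$, let $\ell_{x'}(y)$ be the atom of $x$ nearest to $T_{x'}(y)$.

Suppose that $x_k,x_{k+1}\in B$. For $(\pi_k)_i$-a.e. $y$, we have $\ell_{x_k}(y)=x[i]$. If $\ell_{x_{k+1}}(y)\ne x[i]$, then $|x_{k+1}[i]-T_{x_{k+1}}(y)|\ge2\eta$. Thus (4) and (6) give

$$\hat\mu(\ell_{x_{k+1}}\ne\ell_{x_k})\le d\sqrt{D_k}/\eta.\tag{11}$$

Take $k_m\to\infty$ with $x_{k_m}\to x$. Let $k'_m\ge k_m$ be the last index before the next exit from $B$. Along a subsequence, $x_{k'_m}$ tends to a point $x'\in\partial B$, so $x'\ne x$. Sum (11) over $k_m\le k<k'_m$. Proposition 3 and the continuity of the transport map give $\ell_{x'}=\ell_x$ $\mu$-a.e.

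By maximality, $x'$ has exactly one distinct atom within distance $\eta$ of each atom of $x$. Since $\ell_{x'}=x[i]$ $\pi_i$-a.e., it follows that $T_{x'}=x'[i]$ $\pi_i$-a.e. Therefore

$$J(x',\pi)=\frac12\int|T_{x'}(y)-y|^2\,d\mu=G(x')=G_\infty.\qquad∎$$

## 7 Examples and applications

### 7.1 Sharpness of the step sizes

**Proposition 4.** *Let $\mu$ be uniform on a square.*

*(a) For $n=4$, $W=\Delta_3$ and $s_k=1$, there is a union $X$ of two convex polytopes such that $(\nu_k)$ diverges for a nonempty relatively open set of initial points. Along these runs, the atoms are distinct, the weights are positive and every projection is unique.*

*(b) For $n=1$, $X=\Omega$ and $s_k=2$, the sequence $(\nu_k)$ diverges unless $x_0$ is the center.*

*Proof.* We rescale the square to $[-1,1]^2$. In case (b), $x_{k+1}=-x_k$.

For (a), index the atoms by $\sigma\in\{\pm1\}^2$. Let $X$ consist of the rectangles

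$$x[\sigma]=(a_1+\sigma_1r_1,\ a_2+\sigma_2r_2),\qquad|a_1|,|a_2|\le\tfrac12,\quad(r_1,r_2)\in\{(\tfrac14,\tfrac12),(\tfrac12,\tfrac14)\}.$$

The optimal plan $\pi$ is given by the Voronoi cells, which are the four quadrants around $a$. For $y_j$ uniform on $[-1,1]$, the variable $\operatorname{sign}(y_j-a_j)$ has mean $-a_j$, and its product with $y_j$ has mean $(1-a_j^2)/2$. For $x'\in X$ with parameters $(a',r')$, we obtain

$$2J(x',\pi)=\frac23+\sum_{j=1}^2\Big[(a_j'-r_j'a_j)^2-r_j'(1-r_j')(1-a_j^2)\Big].$$

If $|a_1|\ne|a_2|$, the minimizer is unique. It assigns $r_j'=\frac14$ to the coordinate with the larger $|a_j|$, and has $a'_j=r'_ja_j$.

Start with $0<a_2<a_1<2a_2$. Then $a'=(a_1/4,a_2/2)$ satisfies $0<a'_1<a'_2<2a'_1$, which is the same condition with the coordinates exchanged. So the center tends to $0$ while the rectangle changes orientation at every iteration. The even and odd terms of $(\nu_k)$ have different limits, namely the uniform measures on $(\pm\frac12,\pm\frac14)$ and on $(\pm\frac14,\pm\frac12)$. ∎

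### 7.2 Lloyd's algorithm and blue noise

Take $X=\Omega^n$ and $s_k=1$, with free or equal weights. Theorem 2(a) recovers the two convergence theorems of [17], using the lower bound on the weights from [8] in the free case. It also gives the convergence of the measures when the support is not convex, whatever is done with atoms whose cells are empty. Theorem 1 gives the convergence of both algorithms for almost every perturbation of an arbitrary integrable density.

### 7.3 Approximation by curves

The curve spaces of [7] are compact and semialgebraic, and so are their intersections with linear constraints. Densities obtained from an image by piecewise polynomial interpolation are semialgebraic. For prescribed or free weights, our results give convergence from every initial point with the following constant steps.

| Constraints | Every image | Almost every density |
|---|---|---|
| Bounded speed and acceleration (convex) | $0<s<2$ | $0<s<2$ |
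| Fixed length and bounded curvature (nonconvex) | $0<s<1$ | $0<s\le1$ |

These guarantees concern exact projections, as in [7, Algorithm 1]. They do not cover a solver that returns only a critical point of a nonconvex projection problem. The limits are stationary but need not be minimizers, and the constants $L$ and $C$ are not explicit in $n$.
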